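\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\usepackage{lmodern}
\usepackage{microtype}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\Pol}{\operatorname{Pol}}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\xc}[1]{\par\medskip\noindent{\em #1} }

\begin{document}

\title{Minimizing visible observables by changes of coordinates and fast linear extensions}
\author{Claude}
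\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The least number of visible observables of a super-linearizable control system is known when the state coordinates are fixed. We let the coordinates vary. Near an equilibrium, the minimum over all smooth charts is an explicit integer $\nu$, and a single chart minimizes both the visible and the total number of observables. Our main result is global. Assume that the linearization at the equilibrium is Hurwitz, and allow decoupled, rapidly decaying linear states to be appended. Then $\nu$ remains a lower bound, and a global change of coordinates attains it whenever $\nu\neq1$. When $\nu=1$, two visible observables suffice. For polynomial systems and polynomial automorphisms we also determine when two are necessary, by showing that a polynomial system with one visible observable is a cascade of two affine systems.
\end{abstract}

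\section{Introduction}

Let $f,g$ be smooth vector fields in $\R^n$. A {\em super-linearization} of the control system
\begin{equation}\label{eq:sys}
\dot x=f(x)+ug(x)
\end{equation}
adjoins to $x$ finitely many functions, the observables, so that the trajectories of~\eqref{eq:sys} become projections of trajectories of an affine system. It is a finite-dimensional version of the embeddings of Koopman~\cite{Koopman} and Carleman~\cite{Carleman}. Belabbas~\cite{B1} called an observable {\em visible} if it enters the equation for $x$, and {\em hidden} otherwise. His main theorem identifies the least number of visible observables with the rank of the $G$-matrix of a super-linearization in reduced visible form. Ko and Belabbas~\cite{KB} later obtained the least total number of observables.

Both minima refer to given coordinates. Super-linearizability itself survives many changes of coordinates~\cite{HB}, but the minima do not. For instance,
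$$
\dot x_1=-x_1,\qquad \dot x_2=-2x_2+x_1^2,\qquad \dot x_3=-3x_3+x_1^3
$$
needs two visible observables, and both of its nonlinear terms are resonant. Yet if $y=x_2+x_3$, then $(x_1,y,\dot y)$ are global coordinates and $\ddot y+5\dot y+6y=x_1^2-x_1^3$, so one visible observable is enough. Merging nonlinear terms in this way is harder when they feed into each other, as in
\begin{equation}\label{eq:example}
\dot x_1=-x_1,\qquad \dot x_i=-ix_i+x_1x_{i-1},\quad i=2,\ldots,n.
\end{equation}
Here the minimum of~\cite{B1} is $n-1$. We shall see that for $n\geq3$ the minimum over local charts at the origin is $1$, and that no polynomial automorphism attains it. On the other hand, the value $2$ is attained by a polynomial automorphism, for every $n$, once some decoupled fast linear states have been appended.

These facts are instances of three theorems. Theorem~\ref{th:local} gives the least number $\nu$ of visible observables over all local charts at an equilibrium, together with the possible numbers of hidden observables. Theorem~\ref{th:one} describes all polynomial systems with one visible observable. Their canonical form was obtained in~\cite{B2} under the assumption that the super-linearization is balanced, i.e., that no hidden observable has higher degree than the visible one. We remove that assumption. Related special cases are treated in~\cite{KB2}, for monomial observables, and in~\cite{YC}, for one observable in total. Theorem~\ref{th:global}, the main result, concerns systems with a Hurwitz linearization. It shows that $\nu$ is attained globally after a fast linear extension, except possibly when $\nu=1$, and it settles that case for polynomial systems and automorphisms.

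The proof has three steps. We first translate the local problem into linear algebra on a space of observables and solve it (Propositions~\ref{prop:lower} and~\ref{prop:upper}). Within a fixed finite-dimensional space, this is a rank minimization for a Sylvester residual, of the kind studied in~\cite{FW,SZZ}. Next, we treat one visible observable by continuing the variational equation to complex time. Finally, we build global coordinates out of chains of Lie derivatives. A chain can be lengthened with fast states, and a long chain can be used to modify a shorter one by a triangular change of variables. With two or more chains, these operations absorb the whole system (Propositions~\ref{prop:move}--\ref{prop:attach}). The lengthening is inspired by dynamic extension in the theory of flat systems~\cite{FLMR}. Producing general nonlinear terms from conjugates of shears is a familiar device for polynomial automorphisms~\cite{Anick}.

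\paragraph*{Notation and conventions}
As in~\cite{B1}, $(f,g)$ stands for~\eqref{eq:sys}, $e^{tf}$ for the flow of $f$, and $\Pi:\R^{n+m}\to\R^n$ for the projection onto the first $n$ entries. We set $A:=df(0)$ and $B:=g(0)$, and let $\cC$ be the span of the vectors $A^jB$, $j\geq0$. A {\em chart} is a diffeomorphism between open subsets of $\R^n$. A {\em local chart} is a chart defined near $0$. A polynomial automorphism is a polynomial map with a polynomial inverse.

We write $L$ and $L_g$ for the Lie derivatives along $f$ and $g$. {\em Invariant} means $L$-invariant, and $\gen{S}$ is the smallest invariant vector space containing $S$. If $\dim\gen h<\infty$, then $h$ is a finite sum of complex generalized eigenfunctions of $L$ with distinct eigenvalues. We call them the {\em components} of $h$. Each is of the form $P(L)h$ for a polynomial $P$.

Let $T$ be the space of row vectors of length $n$, and let $\pi h:=dh(0)\in T$. We let $L$ act on $T$ by $\tau\mapsto\tau A$, so that $\pi L=L\pi$ when $f(0)=0$. Spaces are complexified without change of notation when complex eigenvalues are involved.

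\section{Statement of the main results}

We begin by writing the definitions of~\cite{B1} in an arbitrary chart.

\begin{definition}[Super-linearization in a chart]
Let $\varphi$ be a chart with domain $\Omega$. A {\em super-linearization of $(f,g)$ in $\varphi$} consists of a smooth map $p:\Omega\to\R^m$ and a system $\dot z=A_\ell z+B_\ell u+D_\ell$ in $\R^{n+m}$ such that, for every control and every trajectory $x(t)$ of~\eqref{eq:sys} in $\Omega$,
$$
z(0)=\big(\varphi(x(0)),p(x(0))\big)\quad\Longrightarrow\quad\Pi z(t)=\varphi(x(t)).
$$
Let $G$ be the upper right $n\times m$ block of $A_\ell$. The observable $p_j$ is {\em visible} if the $j$th column of $G$ is nonzero, and {\em hidden} otherwise. Their numbers are $m_v$ and $m_h$. We call $(f,g)$ {\em super-linearizable} if it has a super-linearization in the identity chart of $\R^n$.
\end{definition}

Translating $\varphi$ affects only $D_\ell$, so we always take $\varphi(0)=0$.

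\begin{definition}[Admissible functions]
Assume that $f(0)=0$. A smooth function $h$ is {\em admissible} if $h(0)=0$, $\dim\gen h<\infty$, and $L_gL^kh$ is constant for all $k\geq0$. If all these constants vanish, $h$ is {\em input-free}. We denote by $\cO$ the invariant space of admissible germs at $0$.
\end{definition}

For $\lambda\in\C$ and $k\geq0$, set
$$
K_k(\lambda):=\{\pi h\mid h\in\cO,\ (L-\lambda)^kh=0\}\subseteq T,
$$
$$
a_k(\lambda):=n-\dim\big((L-\lambda)T+K_k(\lambda)\big),\qquad
b_k(\lambda):=\dim\,(L-\lambda)^kK_{k+1}(\lambda).
$$
The two invariants we need are
\begin{equation}\label{eq:numu}
\nu:=\max_{\lambda,\,k}\big(a_k(\lambda)-b_k(\lambda)\big),\qquad
\mu:=\sum_{\lambda,\,k}a_k(\lambda)-n.
\end{equation}
If $(f,g)$ has a super-linearization in some local chart, then $\pi\cO=T$ by Lemma~\ref{lem:chart} below, and only finitely many of the $a_k(\lambda)$ are nonzero. Note that $\nu$ is at most $\max_\lambda a_0(\lambda)$, the largest geometric multiplicity of an eigenvalue of $A$.

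The first result needs no assumption on the spectrum of $A$.

\begin{theorem}\label{th:local}
Assume that $f(0)=0$ and that $(f,g)$ has a super-linearization in some local chart. A pair $(m_v,m_h)$ of nonnegative integers is realized by a super-linearization in a local chart if and only if
$$
m_v\geq\nu\quad\mbox{and}\quad m_v+m_h\geq\mu.
$$
Moreover, there is one local chart in which all these pairs are realized.
\end{theorem}

The second result provides a global obstruction. It does not require an equilibrium.

\begin{definition}[Simple cascade]
A {\em simple cascade} is a system of the form
\begin{equation}\label{eq:cascade}
\begin{cases}
\dot v=A_{11}v+A_{12}w+\bar Gq(w)+B_1u+D_1\\
\dot w=A_{22}w+D_2,
\end{cases}
\end{equation}
where $\bar G$ is a vector and $q$ is a scalar function.
\end{definition}

\begin{theorem}\label{th:one}
Let $f$ be polynomial or, more generally, the restriction of an entire map. If $(f,g)$ is super-linearizable with at most one visible observable, then a linear change of variables turns it into a simple cascade. Conversely, every polynomial simple cascade is super-linearizable with at most one visible observable.
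\end{theorem}

Real analyticity is not enough here. In the coordinate $x+x^3$, the system $\dot x=-x$ is analytic, is not affine, and has one visible observable.

\begin{definition}[Linear and fast extensions]
A {\em linear extension} of $(f,g)$ is a system
$$
\dot x=f(x)+ug(x),\qquad\dot\xi=\Lambda\xi,\qquad \xi\in\R^\kappa,\ \kappa\geq0.
$$
It is {\em fast} if every eigenvalue of $\Lambda$ has smaller real part than every eigenvalue of $A$.
\end{definition}

The added states do not interact with $x$ or $u$. Their only role is to enlarge the supply of changes of coordinates. The main result is the following.

\begin{theorem}\label{th:global}
Assume that $(f,g)$ is super-linearizable, that $f(0)=0$ and that $A$ is Hurwitz.
\begin{enumerate}
\item[(1)] Every super-linearization of a linear extension of $(f,g)$, in any local chart, has at least $\nu$ visible observables.
\item[(2)] There are a fast extension, with $\Lambda$ diagonal, and a diffeomorphism $\Phi$ of $\R^{n+\kappa}$ such that the extension has a super-linearization in $\Phi$ with exactly $\nu$ visible observables if $\nu\neq1$, and at most two if $\nu=1$. If $f$ is polynomial, $\Phi$ is a polynomial automorphism.
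\item[(3)] Let $f$ be polynomial. The least number of visible observables over all fast extensions and all polynomial automorphisms is $2$ if $\nu=1$ and no polynomial automorphism of $\R^n$ turns $(f,g)$ into a simple cascade. In every other case it is $\nu$.
\end{enumerate}
\end{theorem}

In particular, if such a system has a linearization with distinct eigenvalues, then two visible observables suffice globally after a fast extension, whatever its dimension and its nonlinear terms.

In the setting of Theorem~\ref{th:global}, the invariants are obtained by finitely many rank computations.

\begin{proposition}\label{prop:jets}
Under the assumptions of Theorem~\ref{th:global}, let $d$ be the integer part of $\max|\operatorname{Re}\lambda|/\min|\operatorname{Re}\lambda|$, taken over the eigenvalues of $A$. Let $\cP$ be the span of the linear functions and of the homogeneous polynomials of degrees $2,\ldots,d$ that are constant along $\cC$. For every eigenvalue $\lambda$ of $A$,
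$$
K_k(\lambda)=\{\pi h\mid h\in\cP,\ (L-\lambda)^kh=O(|x|^{d+1})\}.
$$
\end{proposition}

The last statement shows that the gain over fixed coordinates is unbounded, and that the exceptional case of Theorem~\ref{th:global} occurs.

\begin{corollary}\label{cor:example}
For system~\eqref{eq:example} with $n\geq3$, the least number of visible observables is $n-1$ in the given coordinates, $1$ over local charts, and $2$ over fast extensions and polynomial automorphisms.
\end{corollary}

\section{Proof of the main results}

\subsection{Proof of Theorem~\ref{th:local}}

For an $n$-dimensional space of functions $X$, set
$$
r(X):=\dim(X+LX)-n,\qquad m(X):=\dim\gen X-n.
$$
The first lemma combines the classical criterion for immersion into a linear system (see~\cite{LM,HB}) with the fixed-coordinate minima of~\cite{B1,KB}. We prove it in the form we need.

\begin{lemma}\label{lem:chart}
Let $f(0)=0$, let $\varphi$ be a chart with $\varphi(0)=0$, and let $X$ be the span of its entries. There is a super-linearization in $\varphi$ if and only if the elements of $X$ are admissible. In that case, the pairs realized in $\varphi$ are those with $m_v\geq r(X)$ and $m_v+m_h\geq m(X)$.
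\end{lemma}

\begin{proof}
Take a super-linearization and set $\zeta:=(\varphi,p)$. Apply a constant control $c$ on $[0,s]$ and the zero control afterwards. Differentiating $\varphi(x(t))=\Pi z(t)$ from the right $k$ times at $t=s$ gives $L^k\varphi(x(s))=\Pi A_\ell^kz(s)+c_k$, where $c_k$ depends only on $k$. First set $s=0$. Then differentiate at $s=0$ and subtract the results for $c=1$ and $c=0$. We obtain
\begin{equation}\label{eq:derivs}
L^k\varphi=\Pi A_\ell^k\zeta+c_k,\qquad L_gL^k\varphi=\Pi A_\ell^kB_\ell.
\end{equation}
So far we have not used $f(0)=0$. It gives $L^k\varphi(0)=0$, so $\gen X$ lies in the span of $X$ and the functions $p_j-p_j(0)$. For $X+LX$, only the visible $p_j$ are needed. This proves admissibility and both inequalities.

Conversely, let $X$ consist of admissible functions. Complete $\varphi$ to a basis of $X+LX$, and then to a basis $\zeta=(\varphi,p)$ of $\gen X$. Then $L\zeta=A_\ell\zeta$ and $L_g\zeta=B_\ell$ for constant $A_\ell,B_\ell$. This is a super-linearization with $m(X)$ observables, of which $r(X)$ are visible.

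To increase $m$, append zero observables with zero dynamics. If $G\neq0$, a linear change of the observables that adds a nonzero column of $G$ to a zero column increases $m_v$ by one. If $G=0$, all the observables are zero and $G$ can be replaced by any matrix.
\end{proof}

After shrinking the domain, the lemma applies to germs. Call $X\subseteq\cO$ a {\em section} if $\pi:X\to T$ is bijective. By the inverse function theorem, the local charts carrying a super-linearization are exactly the bases of sections. For the rest of this subsection we assume that a section exists.

\begin{proposition}\label{prop:lower}
Every section satisfies $r(X)\geq\nu$ and $m(X)\geq\mu$.
\end{proposition}

\begin{proof}
Fix $\lambda$ and $k$, and write $N:=L-\lambda$. Let $\sigma:T\to X$ be the inverse of $\pi$, and let $\Gamma:=L\sigma-\sigma L$. Since $\pi\Gamma=0$, we have $X+LX=X\oplus\Gamma T$, so $\Gamma$ has rank $r(X)$.

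Let $\cN$ be the largest invariant subspace of $\ker\Gamma$. The map induced by $\Gamma$ on $T/\cN$ kills no eigenvector of $L$. Hence the kernel of $N$ on $T/\cN$ has dimension at most $r(X)$, and so does its cokernel:
\begin{equation}\label{eq:pbh}
\dim T/(NT+\cN)\leq r(X).
\end{equation}
On $\cN$ we have $L\sigma=\sigma L$, and therefore $\cN\cap\ker N^i\subseteq K_i(\lambda)$ for all $i$.

Split $\cN$ into Jordan blocks. Those with an eigenvalue other than $\lambda$ lie in $NT$. Those with eigenvalue $\lambda$ and size at most $k$ lie in $K_k(\lambda)$. Let $c$ be the number of remaining blocks. Each has dimension at most one modulo $NT$, so~\eqref{eq:pbh} gives $a_k(\lambda)\leq r(X)+c$. Their eigenvectors lie in $N^kK_{k+1}(\lambda)$, so $c\leq b_k(\lambda)$. Thus $r(X)\geq\nu$.

Now split $\gen X$ into Jordan blocks. It maps onto $T/(NT+K_k(\lambda))$. Only the blocks with eigenvalue $\lambda$ and size greater than $k$ contribute to the image, each by at most one dimension. There are thus at least $a_k(\lambda)$ such blocks. Summing over $k$ and $\lambda$ gives $\dim\gen X\geq n+\mu$.
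\end{proof}

\begin{proposition}\label{prop:upper}
There is an invariant subspace $Z\subseteq\cO$ on which $\pi$ is injective and such that the $\R[L]$-module $T/\pi Z$ is generated by $\nu$ elements. There is also a section with $r(X)\leq\nu$ and $m(X)\leq\mu$.
\end{proposition}

\begin{proof}
Fix an eigenvalue $\lambda$ of $A$, omit it from the notation, and write $N:=L-\lambda$. The sequence $a_k$ is nonincreasing and eventually zero. For $1\leq i\leq a_0$, define $s_i\geq1$ by requiring that $s_i>k$ if and only if $i\leq a_k$. Then $\sum_is_i=\sum_ka_k$. We claim that there are $\tau_i\in K_{s_i}$ such that
\begin{enumerate}
\item[(i)] the $\tau_i$ form a basis of $T/NT$;
\item[(ii)] the vectors $N^{s_i-1}\tau_i$ with $i>\nu$ are linearly independent.
\end{enumerate}
The images of the $K_k$ in $T/NT$ form a flag, with dimensions $a_0-a_k=\#\{i\mid s_i\leq k\}$. A basis adapted to this flag gives a solution of (i). For (ii), note that
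$$
\dim N^{s_i-1}K_{s_i}=b_{s_i-1}\geq a_{s_i-1}-\nu\geq i-\nu.
$$
For $i=\nu+1,\nu+2,\ldots$ we can thus pick $N^{s_i-1}\tau_i$ outside the span of its $i-\nu-1$ predecessors. Each of (i) and (ii) therefore defines a nonempty Zariski open subset of the vector space $\prod_iK_{s_i}$. Two such sets meet, which proves the claim.

Choose $h_{\lambda,i}\in\cO$ with $\pi h_{\lambda,i}=\tau_i$ and $N^{s_i}h_{\lambda,i}=0$, and set $h_{\lambda,i}:=0$ for $i>a_0$. We make real choices for real $\lambda$ and conjugate choices for conjugate eigenvalues. Then $y_i:=\sum_\lambda h_{\lambda,i}$ is real and has the $h_{\lambda,i}$ as components. Set
$$
V:=\sum_{i\geq1}\gen{y_i},\qquad Z:=\sum_{i>\nu}\gen{y_i}.
$$
We have $\dim V\leq n+\mu$. By (i) and the nilpotency of $L-\lambda$ on its generalized eigenspace, $\pi V=T$. Jordan chains whose last vectors are independent are jointly independent, so (ii) shows that $\pi$ is injective on $Z$. The classes of $\pi y_1,\ldots,\pi y_\nu$ generate $T/\pi Z$.

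For $i\leq\nu$, let $k_i$ be the dimension of $\gen{\pi y_i}$ modulo $\pi Z+\sum_{l<i}\gen{\pi y_l}$. Then
$$
X:=Z\oplus\spn\{L^ay_i\mid 1\leq i\leq\nu,\ 0\leq a<k_i\}
$$
is a section. The space $X+LX$ is contained in the span of $X$ and the $\nu$ functions $L^{k_i}y_i$, and $\gen X\subseteq V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:local}]
The inequalities are necessary by Lemma~\ref{lem:chart} and Proposition~\ref{prop:lower}. By the same lemma, a basis of the section of Proposition~\ref{prop:upper} realizes every pair that satisfies them.
\end{proof}

\subsection{Proof of Theorem~\ref{th:one}}

We first record that the nonlinear terms do not vary along the controlled directions. Results of this type appear in~\cite{B2,SHCZ,HW}.

\begin{lemma}\label{lem:control}
Let $(f,g)$ be super-linearizable. Then $g\equiv B$, and $df(x)c=Ac$ for all $x\in\R^n$ and $c\in\cC$. If $h$ is a function for which all $L_gL^kh$ are constant, then $dh(x)A^jB=L_gL^jh$ for all $x$ and $j$.
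\end{lemma}

\begin{proof}
Let $g_0:=g$ and $g_{j+1}:=[f,g_j]$. From $L_{g_{j+1}}=LL_{g_j}-L_{g_j}L$ we get by induction $L_{g_j}L^kh=(-1)^jL_gL^{j+k}h$. By~\eqref{eq:derivs}, this applies to the coordinate functions, so every $g_j$ is constant. Then $g_{j+1}=-df(x)g_j$ for all $x$. Hence $g_j=(-A)^jB$, and the statements follow.
\end{proof}

An {\em exponential polynomial} is a finite sum $\sum_\lambda P_\lambda(t)e^{\lambda t}$ with polynomials $P_\lambda$. The next lemma belongs to the growth theory of Frei and Wittich for linear differential equations (see~\cite{Laine}). We give a direct proof.

\begin{lemma}\label{lem:exp}
Let $c_0,\ldots,c_{k-1}$ be entire functions. If every solution of $\eta^{(k)}=\sum_{j<k}c_j(t)\eta^{(j)}$ is an exponential polynomial, then the $c_j$ are constant.
\end{lemma}

\begin{proof}
The Wronskian $W$ of a basis of solutions is entire, has no zeros and has order at most one. By Hadamard's theorem, $W=Ce^{\gamma t}$. Cramer's rule gives $c_j=W_j/W$, where $W_j$ is a determinant of derivatives of the solutions. Thus $c_j$ is an exponential polynomial.

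Consider a ray $e^{\mathrm i\theta}\R_+$ for which the numbers $\operatorname{Re}(\lambda e^{\mathrm i\theta})$ are distinct as $\lambda$ runs over the exponents of the solutions. This excludes finitely many rays. Filter the solutions by their dominant exponent on the ray, and take a basis adapted to this filtration. Its elements have dominant terms $\eta_i^0=P_i(t)e^{\lambda_it}$ that are linearly independent.

Let $W^0,W_j^0$ be the determinants formed from the $\eta^0_i$. After division by $e^{(\lambda_1+\cdots+\lambda_k)t}$, they become polynomials, the first of which is nonzero, while $W-W^0$ and $W_j-W_j^0$ become exponentially small on the ray. Hence $c_j-W_j^0/W^0\to0$ along the ray.

Up to sign, the $W_j^0/W^0$ are the coefficients of the monic operator of order $k$ that annihilates the $\eta_i^0$. This operator is a product of factors $\frac d{dt}-\lambda-R'/R$ with $R$ rational. Indeed, one such factor annihilates $\eta_1^0$ and maps the other $\eta_i^0$ to independent functions of the form $R_i(t)e^{\lambda_it}$ with $R_i$ rational, and we can continue by induction. Since $R'/R$ and its derivatives vanish at infinity, the coefficients of the product are bounded at infinity.

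It follows that $c_j$ is bounded on all but finitely many rays. An exponential polynomial with a nonzero exponent $\lambda$ is unbounded on all but finitely many rays of the half-plane $\operatorname{Re}(\lambda t)>0$. So $c_j$ is a polynomial, and being bounded on a ray, it is constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:one}]
By~\eqref{eq:derivs} with $k=1$, we can write $f(x)=f(0)+Ax+\bar Gq(x)$ with $q$ scalar and $dq(0)=0$. If $\bar G=0$ the system is affine, so let $\bar G\neq0$. Then $q$ extends to an entire function.

Let $\cV:=\spn\{A^j\bar G\mid j\geq0\}$ and $k:=\dim\cV$. Choose a basis of $\cV$ that puts $(A|_\cV,\bar G)$ in controller canonical form. The matrix $df(x)=A+\bar G\,dq(x)$ preserves $\cV$. Its restriction is a companion matrix whose last row $(c_0(x),\ldots,c_{k-1}(x))$ is entire in $x$.

Fix $x_0\in\R^n$, take $u=0$ and write $\zeta(x)=(x,p(x))$. The trajectory $x(t)=\Pi z(t)$ extends to an entire function of $t$. Differentiating with respect to $x_0$, we see that the solutions of the variational equation $\dot\delta=df(x(t))\delta$ are
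$$
\delta(t)=\Pi e^{tA_\ell}d\zeta(x_0)\delta(0).
$$
This holds for small $t\geq0$, and hence for all $t\in\C$ by analytic continuation. Taking $\delta(0)\in\cV$, we find that all solutions of
$$
\eta^{(k)}=\sum_{j<k}c_j(x(t))\eta^{(j)}
$$
are exponential polynomials whose exponents are eigenvalues of $A_\ell$. By Lemma~\ref{lem:exp}, $c_j(x(t))=c_j(x_0)$. Consequently, every root of $s^k-\sum_jc_j(x_0)s^j$ is an eigenvalue of $A_\ell$. Only finitely many monic polynomials of degree $k$ have this property, so by continuity the $c_j$ do not depend on $x_0$.

We have shown that $df(x)$ agrees with $A$ on $\cV$. By Lemma~\ref{lem:control}, it agrees with $A$ on $\cV+\cC$. This subspace is $A$-invariant and contains $\bar G$ and $B$, and $q$ is constant along it. In linear coordinates $(v,w)$ in which it is $\{w=0\}$, the system has the form~\eqref{eq:cascade}.

For the converse, the polynomials in $w$ of degree at most $\deg q$ form an invariant space annihilated by $L_g$. Take as observables a basis of this space containing $q$.
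\end{proof}

\subsection{Proof of Theorem~\ref{th:global}}

The assumptions of Theorem~\ref{th:global} hold throughout this subsection. Let $T^0\subseteq T$ be the annihilator of $\cC$, which is an invariant subspace. By Lemma~\ref{lem:control}, an admissible $h$ is input-free if and only if $\pi h\in T^0$, and it is then constant along $\cC$.

For a space $V$ of admissible functions, let $\Pol(V)$ be the space of polynomials without constant term in the {\em input-free} elements of $V$. By the Leibniz rule, its elements are admissible and input-free, and it is invariant if $V$ is.

Group the eigenvalues of $A$ into classes $\{\lambda_j,\bar\lambda_j\}$, $j=1,\ldots,J$, with
$$
0>\operatorname{Re}\lambda_1\geq\cdots\geq\operatorname{Re}\lambda_J.
$$
Let $h^{(j)}$ be the sum of the components of $h$ in the $j$th class, and let $\cO_j$ and $T_j$ be the corresponding real subspaces of $\cO$ and $T$. Let $\cO_{J+1}$ collect the components whose eigenvalues are not eigenvalues of $A$. Finally, set $U_j:=\cO_j\cap\ker\pi$. Then $U_{J+1}=\cO_{J+1}$, and the kernel of $\pi$ on $\cO$ is $U_1\oplus\cdots\oplus U_{J+1}$.

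The next two lemmas adapt known facts to admissible functions. They rest on the normal form and uniqueness arguments for sinks in~\cite{Sternberg,KR}, and on the observation that a basin of attraction of a linearly embedded flow is closed~\cite{KA}.

\begin{lemma}\label{lem:poly}
Let $1\leq j\leq J+1$, and let $V\subseteq\cO$ be invariant with $\pi V\supseteq T_1+\cdots+T_{j-1}$. Then $U_j\subseteq\Pol(V)$.
\end{lemma}

\begin{proof}
We start with a uniqueness statement. Let $\rho$ be a germ of a generalized eigenfunction with eigenvalue $\lambda$. Then
\begin{equation}\label{eq:unique}
\rho=O(|x|^{d+1})\ \mbox{ and }\ (d+1)\operatorname{Re}\lambda_1<\operatorname{Re}\lambda\quad\Longrightarrow\quad\rho=0.
\end{equation}
Indeed, for small $x$ the function $e^{-\lambda t}\rho(e^{tf}x)$ is a polynomial in $t\geq0$, and it tends to zero.

Now let $h\in U_j$ be a generalized eigenfunction with eigenvalue $\lambda$. Choose generalized eigenfunctions $\psi_1,\ldots,\psi_s\in\cO$ whose differentials form a basis of $T^0$, taking those of the first $j-1$ classes in $V$. Both $h$ and the $\psi_i$ are input-free.

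The first nonzero Taylor term of an input-free germ is constant along $\cC$, so it is a polynomial in the linear forms $\pi\psi_i$. Subtracting the same polynomial in the $\psi_i$ leaves an input-free germ of higher order. By iteration, for every $d$,
$$
h=P(\psi)+O(|x|^{d+1}),
$$
where all monomials of $P$ have degree at least two.

A monomial in $\psi$ is a generalized eigenfunction, whose eigenvalue is the sum of those of its factors. The germs that are $O(|x|^{d+1})$ form an invariant space. Taking components, we may therefore assume that all monomials of $P$ have eigenvalue $\lambda$. For large $d$,~\eqref{eq:unique} then gives $h=P(\psi)$. Every factor of these monomials has an eigenvalue with real part greater than $\operatorname{Re}\lambda$. It thus belongs to one of the first $j-1$ classes, and lies in $V$. Taking real parts concludes the proof.
\end{proof}

\begin{lemma}\label{lem:extend}
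Every germ in $\cO$ extends uniquely to an admissible function on $\R^n$, which is a polynomial if $f$ is. Polynomial relations between germs in $\cO$ hold on all of $\R^n$.
\end{lemma}

\begin{proof}
Let $V:=\gen{x_1,\ldots,x_n}$, a space of admissible functions on $\R^n$. Let $\zeta$ be a basis of $V$ that begins with $x$, and write $L\zeta=M\zeta$. Since $\zeta(x(t))=e^{tM}\zeta(x(0))$ for $u=0$, the field $f$ is complete. The basin of attraction of $0$ is open and nonempty. It is also closed, being the preimage under $\zeta$ of the stable subspace of $M$. Hence it is $\R^n$.

Suppose that a function $h$ on $\R^n$ with $\dim\gen h<\infty$ vanishes near $0$. Then $h(e^{tf}x)$ is an exponential polynomial that vanishes for large $t$, so $h=0$. This proves uniqueness and the statement on relations. Finally, Lemma~\ref{lem:poly} gives $\cO=V+\Pol(V)$, which provides the extensions.
\end{proof}

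From now on we regard $\cO$ as a space of functions on $\R^n$, and we let $\cR$ be the algebra it generates. By Lemma~\ref{lem:poly},
\begin{equation}\label{eq:generate}
\mbox{every invariant $V\subseteq\cO$ with $\pi V=T$ generates $\cR$.}
\end{equation}
Fix $Z$ as in Proposition~\ref{prop:upper}, set $Z_j:=Z\cap\cO_j$, and let $\cR_j$ be the algebra generated by $Z,\cO_1,\ldots,\cO_j$. These algebras are invariant, $\cR_J=\cR$, and $U_j\subseteq\cR_{j-1}$.

For a fast extension, $L$ denotes the Lie derivative along the extended drift. The restriction $Y\mapsto Y|_0$ to $\{\xi=0\}$ commutes with $L$ and $L_g$. Every element of $\cR[\xi]$ is a finite sum of generalized eigenfunctions, and the eigenvalues of $L$ on $\cR$ have nonpositive real parts. Therefore
\begin{equation}\label{eq:fast}
\mbox{all eigenvalues of $L$ on the ideal $(\xi)\subseteq\cR[\xi]$ have real part below }\operatorname{Re}\lambda_J.
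\end{equation}

By a {\em coordinate system} of $\cR_j[\xi]$ we mean a family of generators of this algebra that vanish at the origin and have independent differentials there. A family of generators vanishing at the origin is a coordinate system exactly when it has $\dim(\pi Z+T_1+\cdots+T_j)+\kappa$ elements. Set
$$
r:=\max(\nu,2).
$$
Our goal is a coordinate system of $\cR[\xi]$ made of a basis of $Z$ and $r$ chains of Lie derivatives.

\begin{definition}[Realizable tuples]
A tuple $y\in(\cO\cap\cR_j)^r$ is {\em realizable at level $j$} if there are a fast extension with $\Lambda$ diagonal, functions $Y_1,\ldots,Y_r\in\cR_j[\xi]$ admissible for this extension, and integers $k_1,\ldots,k_r\geq1$ such that
\begin{enumerate}
\item[(a)] a basis of $Z$ and the chains $Y_i,LY_i,\ldots,L^{k_i-1}Y_i$, $1\leq i\leq r$, form a coordinate system of $\cR_j[\xi]$;
\item[(b)] $\gen{Y_i|_0}=\gen{y_i}$ for all $i$.
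\end{enumerate}
\end{definition}

Condition (b) means that
\begin{equation}\label{eq:unit}
Y_i|_0=\omega_i(L)y_i
\end{equation}
for a real polynomial $\omega_i$ coprime to the minimal polynomial of $L$ on $\gen{y_i}$. By adding to $\omega_i$ a generic constant multiple of that minimal polynomial, we can make it coprime to any prescribed nonzero polynomial as well.

\begin{lemma}\label{lem:long}
In a realization of $y$, any one length $k_l$ can be made arbitrarily large while the other chains are left unchanged.
\end{lemma}

\begin{proof}
Pick a real $\theta<\operatorname{Re}\lambda_J$ such that $L-\theta$ is invertible on $\gen{Y_l}$. Append a state $\xi'$ with $\dot\xi'=\theta\xi'$, and set
$$
Y_l':=(L-\theta)^{-1}Y_l+\xi'.
$$
This function is admissible, and $(L-\theta)Y_l'=Y_l$. So its chain of length $k_l+1$ spans the same space as $Y_l'$ and the old chain. Together with $Z$ and the other chains, it generates $\cR_j[\xi,\xi']$, which gives (a). Since $\gen{(L-\theta)^{-1}Y_l}=\gen{Y_l}$, (b) is preserved. Now repeat.
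\end{proof}

We write $y+h\be_i$ for the tuple obtained by adding $h$ to $y_i$.

\begin{proposition}\label{prop:move}
Let $y$ be realizable at level $j$, let $i\neq l$, and set $V:=Z+\gen{y_l}$. For every $h\in V+\Pol(V)$, the tuple $y+h\be_i$ is realizable at level $j$.
\end{proposition}

\begin{proof}
Let $d:=\dim\gen{y_l}$. This number does not depend on the realization, so by Lemma~\ref{lem:long} we may assume that $k_l\geq k_i+d$. Choose $\omega_i$ in~\eqref{eq:unit} coprime to the minimal polynomial of $L$ on $\gen{y_i+h}$.

By (b), every $\psi\in V$ is the restriction of a function $\Psi=z+P(L)Y_l$ with $z\in Z$ and $\deg P<d$. The function $\Psi$ is admissible. It is input-free if $\psi$ is, because the constants $L_gL^k\Psi$ can be evaluated at $\xi=0$. Now $\omega_i(L)h$ belongs to the invariant space $V+\Pol(V)$. Replacing each $\psi$ in an expression for it by the corresponding $\Psi$, we get an admissible $H$ with $H|_0=\omega_i(L)h$. It is a polynomial in $Z$ and the $L^bY_l$ with $b<d$.

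For $a<k_i$, the function $L^aH$ is a polynomial in $Z$ and the $L^bY_l$ with $b<d+a<k_l$. These are coordinates outside the $i$th chain. Replacing $Y_i$ by $Y_i+H$ is therefore a triangular change of the coordinate system, and (a) is preserved. Finally, $(Y_i+H)|_0=\omega_i(L)(y_i+h)$, which gives (b).
\end{proof}

Proposition~\ref{prop:move} modifies an entry by functions of one other entry. The key step is that, within the next eigenvalue class, this restriction disappears. This is where we use $r\geq2$.

\begin{proposition}\label{prop:access}
Let $1\leq j\leq J$ and let $y$ be realizable at level $j-1$. For every $i$ and every $h\in Z_j+U_j$, the tuple $y+h\be_i$ is realizable at level $j-1$.
\end{proposition}

\begin{proof}
Fix $l\neq i$. Elements of $Z_j$ can be added by Proposition~\ref{prop:move}, so let $h\in U_j$. For a function or an invariant space, a superscript $-$ denotes its part in the classes $1,\ldots,j-1$.

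Let $V:=Z+\gen{y_1}+\cdots+\gen{y_r}$. Restricting a coordinate system to $\xi=0$, we see that $V$ generates $\cR_{j-1}$. Hence $\pi V^-=T_1+\cdots+T_{j-1}$, and Lemma~\ref{lem:poly} gives $h\in\Pol(V^-)$. By polarization, $h$ is a linear combination of powers $\psi^d$, $d\geq1$, of input-free elements $\psi\in V^-$. Since $h=h^{(j)}$, it is also a linear combination of the $(\psi^d)^{(j)}$. Adding an element of $\cO_j$ to $y_i$ does not change $V^-$, so these terms can be added one at a time. It thus suffices to treat
$$
h=c\,(\psi^d)^{(j)}\in\cO_j\cap\Pol(\gen\psi),\qquad c\in\R.
$$

Write $\psi=z+\sum_aP_a(L)y_a$ with $z\in Z$ and $P_a\in\R[s]$. An {\em elementary matrix} is an $r\times r$ matrix over $\R[s]$ that differs from the identity in at most one off-diagonal entry. By Proposition~\ref{prop:move}, elementary matrices evaluated at $L$ preserve realizability. By the Euclidean algorithm, there are a product $E_0$ of elementary matrices and $\gamma\in\R[s]$ such that $(P_1,\ldots,P_r)$ is $\gamma$ times the $l$th row of $E_0$. Thus
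\begin{equation}\label{eq:euclid}
\psi=z+\gamma(L)\big(E_0(L)y\big)_l.
\end{equation}

The spectra of $L$ on the finite-dimensional spaces $V^-$ and $\gen h$ are disjoint. Choose $\varepsilon\in\R[s]$ such that $\varepsilon(L)$ is the identity on $V^-$ and zero on $\gen h$. Multiply the off-diagonal entry of each factor of $E_0$ by $\varepsilon$, and call the resulting product $E$. Then $E(L)$ agrees with $E_0(L)$ on $(V^-)^r$ and is the identity on $\gen h^r$.

The tuple $y':=E(L)y$ is realizable. Taking the part of~\eqref{eq:euclid} in the first $j-1$ classes, we get
$$
\psi=z^-+\gamma(L)(y'_l)^-\in Z+\gen{y'_l}.
$$
Hence $h\in\Pol(Z+\gen{y_l'})$, and $y'+h\be_i$ is realizable by Proposition~\ref{prop:move}. Since $E^{-1}$ is also a product of elementary matrices, the tuple $E(L)^{-1}(y'+h\be_i)=y+h\be_i$ is realizable.
\end{proof}

\begin{proposition}\label{prop:attach}
Let $1\leq j\leq J$. If some tuple is realizable at level $j-1$, then some tuple is realizable at level $j$.
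\end{proposition}

\begin{proof}
The module $T_j/\pi Z_j$ is generated by $\nu\leq r$ elements, so it is a direct sum of $r$ cyclic modules, some of which may be zero. Choose $h_1,\ldots,h_r\in\cO_j$ whose differentials generate these summands. Let $\chi_i$ be the minimal polynomial of the $i$th summand and $d_i$ its degree. For a zero summand, take $h_i=0$ and $\chi_i=1$. Then
$$
\cO_j=Z_j\oplus U_j\oplus\spn\{L^ah_i\mid 1\leq i\leq r,\ a<d_i\},\qquad
\chi_i(L)h_i\in Z_j+U_j\subseteq\cR_{j-1}.
$$
In particular, $\cR_j$ is generated by $\cR_{j-1}$ and the $L^ah_i$ with $a<d_i$.

Let $y$ be realizable at level $j-1$. Since $y_i\in\cR_{j-1}$, we have $\pi y_i^{(j)}\in\pi Z_j$, that is, $y_i^{(j)}\in Z_j+U_j$. By Proposition~\ref{prop:access}, we may assume that
$$
y_i^{(j)}=\chi_i(L)h_i,\qquad i=1,\ldots,r.
$$
Take a realization of $y$, with $\omega_i$ in~\eqref{eq:unit} coprime to $\chi_i$. By~\eqref{eq:fast},
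$$
Y_i^{(j)}=(Y_i|_0)^{(j)}=\chi_i(L)\omega_i(L)h_i.
$$
The roots of $\chi_i$ lie in the $j$th class, so $\chi_i(L)$ is invertible on $\gen{Y_i-Y_i^{(j)}}$. Set
$$
Y_i':=\omega_i(L)h_i+\chi_i(L)^{-1}\big(Y_i-Y_i^{(j)}\big).
$$
This function is admissible, and $\chi_i(L)Y_i'=Y_i$. So its chain of length $k_i+d_i$ spans the same space as the old chain together with the $L^aY_i'$, $a<d_i$.

The old chains and $Z$ generate $\cR_{j-1}[\xi]$. Modulo this invariant vector space, $L^aY_i'\equiv L^a\omega_i(L)h_i$ and $\chi_i(L)h_i\equiv0$. As $\omega_i$ is invertible modulo $\chi_i$, the $L^aY_i'$ with $a<d_i$ span the same classes as the $L^ah_i$ with $a<d_i$. Thus the new chains and $Z$ generate $\cR_j[\xi]$. The number of generators has grown by $\sum_id_i=\dim T_j/\pi Z_j$, so they form a coordinate system. Hence $(Y_1'|_0,\ldots,Y_r'|_0)$ is realizable at level $j$.
\end{proof}

We can now assemble the proof of the main result.

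\begin{proof}[Proof of Theorem~\ref{th:global}]
We treat the three items in order.

\xc{Proof of (1):} Let $H$ be an admissible germ of a linear extension with $(L-\lambda)^kH=0$. Then $H|_0\in\cO$ satisfies the same equation, and the row vector $\partial_\xi H(0)$ is annihilated by $(\Lambda-\lambda)^k$. Conversely, any such germ in $x$ and any such linear function of $\xi$ add up to such an $H$. So the space $K_k(\lambda)$ of the extension is the direct sum of that of $(f,g)$ and the left kernel of $(\Lambda-\lambda)^k$.

Both $a_k(\lambda)$ and $b_k(\lambda)$ therefore increase by the number of Jordan blocks of $\Lambda$ with eigenvalue $\lambda$ and size greater than $k$. Thus $\nu$ is unchanged, and Theorem~\ref{th:local} gives the bound.

\xc{Proof of (2):} If $\nu=0$, then $\pi Z=T$, and by~\eqref{eq:generate} a basis $\Phi$ of $Z$ is a coordinate system of $\cR$. In this case we take $\kappa=0$.

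If $\nu>0$, note that the zero tuple is realizable at level $0$, with $\kappa=r$, $Y_i=\xi_i$ and $k_i=1$. Applying Proposition~\ref{prop:attach} $J$ times, we obtain a coordinate system $\Phi$ of $\cR[\xi]$ made of a basis of $Z$ and $r$ admissible chains.

In both cases the entries of $(x,\xi)$ are polynomials in $\Phi$. So $P\circ\Phi$ is the identity of $\R^{n+\kappa}$ for some polynomial map $P$, and $\Phi$ is an injective local diffeomorphism. Its image is open, and is also the closed set of fixed points of $\Phi\circ P$. Hence $\Phi$ is a diffeomorphism of $\R^{n+\kappa}$ with inverse $P$. If $f$ is polynomial, so is $\Phi$, by Lemma~\ref{lem:extend}.

Let $X$ be the span of the entries of $\Phi$. If $\nu=0$, then $LX\subseteq X$. Otherwise $X+LX$ is spanned by $X$ and the $r$ functions $L^{k_i}Y_i$. Lemma~\ref{lem:chart} now gives the required super-linearization.

\xc{Proof of (3):} By (1) and (2), only the case $\nu=1$ remains, and the minimum is then $1$ or $2$. If a polynomial automorphism turns $(f,g)$ into a simple cascade, the minimum is $1$ by Theorem~\ref{th:one}.

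Conversely, suppose that the value $1$ is attained by a fast extension and a polynomial automorphism. By Theorem~\ref{th:one}, the extension has the form~\eqref{eq:cascade} in polynomial coordinates $Y=(v,w)$. Translating $Y$ and absorbing the affine part of $q$, we may assume that
$$
Y(0)=0,\qquad LY=A_0Y+G_0q(w),\qquad q(0)=0,\qquad dq(0)=0,
$$
where $G_0=(\bar G,0)$. The matrix $A_0$ is similar to $\operatorname{diag}(A,\Lambda)$.

Call an eigenvalue {\em slow} if its real part is at least $\operatorname{Re}\lambda_J$. Let $\Theta$ be the projection of $\cR[\xi]=\R[x,\xi]$ that keeps the slow components. It commutes with $L$ and preserves admissibility. By~\eqref{eq:fast}, its range lies in $\cR=\R[x]$.

The entries of $w$ span an invariant space. After a linear change, $w=(w',w'')$, where $w'$ spans its slow part and $w''$ the complementary invariant part. Monomials involving $w''$ have no slow components, and $\R[w']$ is invariant. Hence $\Theta(q(w))=\tilde q(w')$ for some polynomial $\tilde q$.

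Let the $n$ rows of a matrix $S$ be a basis of the slow left invariant subspace of $A_0$, chosen so that the last entries of $SY$ are $w'$. Write $SA_0=A'S$ and set $\varphi:=\Theta(SY)$. The entries of $\varphi$ lie in $\cO$, the last ones are $w'$, and
\begin{equation}\label{eq:slow}
L\varphi=A'\varphi+SG_0\,\tilde q(w').
\end{equation}
The differentials of $SY$ at the origin are independent and have only slow components, so $\Theta$ leaves them unchanged. Thus the differentials of $\varphi$ span $T$. By~\eqref{eq:slow}, the algebra $\R[\varphi]$ contains $\gen\varphi$, so it equals $\R[x]$ by~\eqref{eq:generate}. Therefore $\varphi$ is a polynomial automorphism of $\R^n$. Since $L_g\varphi$ is constant, $L_gw'=0$ and $w'$ spans an invariant space,~\eqref{eq:slow} shows that $\varphi$ turns $(f,g)$ into a simple cascade.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:jets} and Corollary~\ref{cor:example}}

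\begin{proof}[Proof of Proposition~\ref{prop:jets}]
Every element of $\cO$ is the sum of a linear function and an input-free function, so its Taylor polynomial of degree $d$ lies in $\cP$. This gives the inclusion $\subseteq$.

Conversely, let $h\in\cP$ satisfy $(L-\lambda)^kh=O(|x|^{d+1})$. Every product of elements of $T^0$ is the leading term of a product of input-free functions. Correcting one degree at a time, we find $H\in\cO$ with $H=h+O(|x|^{d+1})$. Let $H_\lambda$ be its component with eigenvalue $\lambda$. Then $(L-\lambda)^kH_\lambda$ is $O(|x|^{d+1})$, so it vanishes by~\eqref{eq:unique}. Moreover $\pi H_\lambda=\pi h$, because $(L-\lambda)^k\pi h=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:example}]
Here $g=0$. Give $x_i$ the weight $i$. On the finite-dimensional space of polynomials of weight $i$,
$$
L=-i+x_1\Delta,\qquad\Delta:=\sum_{l\geq2}x_{l-1}\frac{\partial}{\partial x_l}.
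$$
The operator $x_1\Delta$ preserves weights and raises degrees by one, so it is nilpotent there. Thus the system is super-linearizable, and by Lemma~\ref{lem:extend}, $\cO$ consists of the polynomials vanishing at $0$. The $n-1$ monomials $x_1x_{i-1}$ are independent, so Lemma~\ref{lem:chart} gives the first value.

Let $h$ have weight $i$ and linear part $x_i$. For $k<i$, the lowest-degree term of $(L+i)^kh$ is $x_1^kx_{i-k}\neq0$, whereas $(L+i)^ix_i=0$. Hence $K_k(-i)=0$ exactly when $k<i$. In particular $a_0(-2)-b_0(-2)=1$. Since $A$ has distinct eigenvalues, $\nu=1$, and Theorem~\ref{th:local} gives the second value.

Suppose that polynomial coordinates $(v,w)$, vanishing at $0$, turn the system into a simple cascade. Its linearization is similar to $A$, so $A_{11}$ and $A_{22}$ are diagonalizable. Then $L$ is diagonalizable on $\R[w]$ and on the quotient $(\spn v+\R[w])/\R[w]$. The Jordan blocks of $L$ on $\gen{v,w}$ thus have size at most two. Since $\pi\gen{v,w}=T$, this contradicts $K_2(-3)=0$. Theorem~\ref{th:global}(3) gives the third value.
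\end{proof}

\section{Summary and outlook}

The least number of visible observables in fixed coordinates can greatly exceed what the dynamics requires. Near an equilibrium, the intrinsic number is the invariant $\nu$ of~\eqref{eq:numu}, and it can be reached together with the least total number of observables. When the linearization is Hurwitz, $\nu$ is also reached globally after a fast linear extension, unless $\nu=1$. For polynomial systems this leaves a sharp contrast. One visible observable forces a simple cascade, while two accommodate, after a fast extension, every super-linearizable system whose linearization at an equilibrium is Hurwitz with distinct eigenvalues.

Several questions remain open. We have not bounded the number of appended states, and we do not know whether they can always be dispensed with. The global construction does not minimize the number of hidden observables. When $\nu=1$, we have not decided between one and two visible observables for global diffeomorphisms that are not polynomial automorphisms. Finally, a global result without the Hurwitz assumption would need a substitute for the ordering of the eigenvalues used in Lemma~\ref{lem:poly}.

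\end{document}
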